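# Optimal Spectral Bounds for K-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) and K-means clustering both summarize data by least squares. Ding and He (2004) showed that the optimal K-means objective is at least the total variance minus the first $K-1$ covariance eigenvalues, and at most the total variance. Here we replace the upper bound by the best one that the eigenvalues allow, up to absolute constants. For every number of points $n$, every $K$ and every spectrum, we determine both the largest possible objective and the smallest possible between-cluster variance. The first is given by reverse water-filling with $K/\ln(en/K)$ effective centroids. The second is an explicit sum of three terms. No assumption is made on the data. We also find the worst-case ratio between the variance explained by the PCA relaxation and by K-means, with its exact leading constant in each of its three regimes.

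## 1. Introduction

K-means clustering approximates data by $K$ centroids, and PCA approximates data by an affine subspace. The first problem is NP-hard, while the second is an eigenvalue computation. It is therefore natural to ask how much the eigenvalues reveal about the best clustering.

Building on the spectral relaxation of (Zha et al., 2002), Ding and He (2004) identified the first $K-1$ principal components as the relaxed cluster indicators. This gives a lower bound on the K-means objective. Their upper bound is the total variance, which is the cost of not clustering at all. It does not say how much of the variance found by PCA can be recovered by an actual partition.

In this paper we answer that question for every spectrum. We round the principal components to partitions, and we construct data sets with the same spectrum on which no partition does better by more than a constant factor.

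We first fix notation. Let $Y=(\mathbf y_1,\dots,\mathbf y_n)$ be the centered data, $G=Y^TY$ the Gram matrix, and $\mathbf e=(1,\dots,1)^T$. The *spectrum* $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ consists of the eigenvalues of $G$ on $\mathbf e^\perp$, with orthonormal eigenvectors $\mathbf v_j$. Its nonzero entries are the nonzero eigenvalues of $YY^T$. We assume $\lambda_1>0$ and use principal coordinates, so that $\mathbf y_i(j)=\sqrt{\lambda_j}\,\mathbf v_j(i)$. Let $P_r$ be the projection on the first $r$ coordinates, and let $T=\sum_j\lambda_j$ be the total variance.

The *gain* of a set $S$ of points is
$$g(S)=\frac1{|S|}\Big\|\sum_{i\in S}\mathbf y_i\Big\|^2,\qquad g(\emptyset)=0 .$$
Let $J_K$ be the minimum within-cluster sum of squares over partitions into $K$ clusters. The optimal between-cluster variance is
$$B_K=T-J_K=\max_{\text{partitions}}\ \sum_{k=1}^K g(S_k).$$
The bounds in Theorem 3.1 of (Ding & He, 2004) read
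$$T-\sum_{j<K}\lambda_j\ \le\ J_K\ \le\ T. \tag{1}$$

Throughout, $2\le K\le n-1$ and $\ln_+x=\max(\ln x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. 2-way clustering

For two clusters, the best bound in terms of $\lambda_1$ can be found exactly. Put
$$w_i=\sqrt{i(n-i)/n},\qquad z_i=w_i-w_{i-1},\qquad \gamma_n=\sum_{i=1}^n z_i^2 .$$
We have $z_{n+1-i}=-z_i$, and $z_i^2=1/(4i)+O(i^{-2}+n^{-1})$ for $i\le n/2$. Hence $\gamma_n=\frac12\ln n+O(1)$.

**Theorem 2.1.** Every data set satisfies
$$T-\lambda_1\le J_2\le T-\lambda_1/\gamma_n .$$
The upper bound is achieved by cutting the sorted entries of $\mathbf v_1$ at the best position. It is an equality for the one-dimensional data $z_1,\dots,z_n$.

**Proof.** Sort the entries of $\mathbf v_1$ as $x_1\ge\dots\ge x_n$ and put $s_i=x_1+\dots+x_i$. The cut after position $i$ has total gain at least $\lambda_1s_i^2/w_i^2$. Let $\beta=\max_{0<i<n}s_i/w_i$. Summing by parts twice,
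$$1=\sum_i x_i^2=\sum_{i<n}(x_i-x_{i+1})s_i\le\beta\sum_{i<n}(x_i-x_{i+1})w_i=\beta\sum_i x_iz_i\le\beta\sqrt{\gamma_n}.$$
This proves the upper bound, and the lower bound is Eq.(1).

The $z_i$ are decreasing and sum to zero. Therefore
$$\Big|\sum_{i\in S}z_i\Big|\le w_{|S|}\quad\text{for every }S, \tag{2}$$
with equality for initial segments. These data thus have $B_2=1$ and $\lambda_1=\gamma_n$. □

**Remarks.** (1) The order $1/\ln n$, and extremal vectors with entries like $i^{-1/2}$, are known from work on matrix discrepancy (Bollobás & Nikiforov, 2004; Lev, 2015). Theorem 2.1 only adds the exact constant. (2) The extremal data spread their variance evenly over about $\ln n$ scales, and one centroid can serve only a bounded number of them. The same effect governs the general case.

## 3. K-way clustering

### The optimal bounds

Put $\ell=\lceil\ln n\rceil$, $\kappa=\min(K,\ell)$ and $q=\lfloor\ln_+(K/\ell)\rfloor$. Define
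$$\Phi=\frac Kn\,T\;+\;\sum_{t=1}^{\kappa}\ \max_{1\le r<n}\frac{\lambda_r}{t+\ln(n/r)}\;+\;\sum_{j=1}^{q}\lambda_j , \tag{3}$$
and call the three terms $\Phi_1,\Phi_2,\Phi_3$. Taking $r=1$ gives
$$\Phi_2\ge\kappa\lambda_1/(2\ell). \tag{4}$$

For $R\ge0$ let
$$D_\lambda(R)=\min\Big\{\sum_j\lambda_je^{-2R_j}:\ R_j\ge0,\ \sum_jR_j=R\Big\}.$$
The minimum is given by reverse water-filling (Cover & Thomas, 2006, §10.3.3):
$$D_\lambda(R)=\sum_j\min(\lambda_j,\theta),\quad\text{where }\theta\in(0,\lambda_1]\text{ solves }\ \tfrac12\sum_j\ln_+(\lambda_j/\theta)=R. \tag{5}$$
From now on we set
$$R=\ln_+\frac{K}{\ln(en/K)},\qquad \Psi=\Big(1-\frac Kn\Big)D_\lambda(R). \tag{6}$$

**Theorem 3.1.** Every set of $n$ points with spectrum $\lambda$ satisfies
$$T-\sum_{j<K}\lambda_j\ \le\ J_K\ \le\ \min\{\,T-c\,\Phi,\ \ C\,\Psi\,\}. \tag{7}$$
These bounds are optimal for every $n$, $K$ and $\lambda$. Over all data sets with spectrum $\lambda$, the values of $J_K$ fill an interval $[\,T-\sum_{j<K}\lambda_j,\ J_K^{\max}\,]$, and
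$$T-J_K^{\max}\asymp\Phi,\qquad J_K^{\max}\asymp\Psi . \tag{8}$$

**Remarks.** (1) The two estimates in Eq.(8) are complementary. The first is informative when clustering explains a small part of the variance, and the second when it explains nearly all of it.

(2) For $K=2$, the least possible between-cluster variance has order $\max_r\lambda_r/\ln(en/r)$. Thus eigenvalues far beyond the first $K-1$ affect the answer.

(3) The dimension of the extremal data is the number of nonzero $\lambda_j$, so the theorem is optimal in each ambient dimension. For rank at most $d<n$ we have $D_\lambda(R)\le e^{-2R/d}T$, with equality for $d$ equal eigenvalues. The largest value of $J_K/T$ in $\mathbb R^d$ therefore has order $(1-K/n)\min\{1,(\ln(en/K)/K)^{2/d}\}$, uniformly in $d$.

The closest earlier results are of three kinds.

(a) Drineas et al. (2004) and Cohen et al. (2015) show that clustering the data after projection on $K$, respectively $\lceil K/\varepsilon\rceil$, singular directions loses a factor of at most $2$, respectively $1+\varepsilon$. These results compare two clustering problems. They do not evaluate either one from the eigenvalues.

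(b) Bollobás and Nikiforov (2004) and Lev (2015) approximate a single vector by step vectors, which in our setting concerns $\lambda_1$. Bhattacharya et al. (2017) bound the number of centers needed to reduce the cost by a factor $\varepsilon$, in terms of $n$ and the ambient dimension. On the line their bound is $O(\varepsilon^{-1/2}\ln n)$, and they give multiscale lower-bound examples. Theorem 3.1 treats each spectrum separately, with constants independent of the dimension.

(c) In rate-distortion theory, Gaussian sources are the hardest to compress at given second moments (see Lapidoth, 1997). That statement concerns long blocks from an ergodic source. For an arbitrary set of $n$ points, Eq.(6) shows that the effective rate is smaller than $\ln K$. The terms $\Phi_1$ and $\Phi_2$ have no counterpart in the water-filling formula.

The rest of this section proves Theorem 3.1. The Gram matrices with spectrum $\lambda$ form one orbit of the rotation group of $\mathbf e^\perp$. This orbit is compact and connected, and $J_K$ is continuous on it, so the values fill a closed interval. The lower bound in Eq.(1) is attained when $\mathbf e,\mathbf v_1,\dots,\mathbf v_{K-1}$ span the indicators of a partition. The four remaining inequalities are Propositions 3.3, 3.6, 3.9 and 3.10.

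### Elementary properties

**Lemma 3.2.**

(i) Any $K-1$ disjoint sets have total gain at most $B_K$. For $A\ge1$, any family of at most $AK$ disjoint sets has total gain at most $2AB_K$.

(ii) Both $B_K$ and $J_K$ are nondecreasing in $G$ for the semidefinite order, and $B_K$ is subadditive in $G$.

(iii) The ratio $J_k/(n-k)$ is nonincreasing for $1\le k<n$. In particular, $B_K\ge\frac{K-1}{n-1}T$.

**Proof.** (i) Complete the $K-1$ sets to a partition. For the second claim, keep the $K-1$ sets of largest gain.

(ii) We have $B_K=\max_H\mathrm{Tr}(GH)$ and $J_K=\min_H\mathrm{Tr}(G(I-H))$, where $H$ ranges over the orthogonal projections on spans of cluster indicators.

(iii) Let an optimal $k$-partition have cluster sizes $n_a$ and costs $W_a$. Since $\sum_a(n_a-1)=n-k$, some cluster with $n_a\ge2$ has $W_a/(n_a-1)\ge J_k/(n-k)$. Making its farthest point a singleton lowers the cost by at least $W_a/(n_a-1)$. Finally, $J_1=T$. □

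We can change the eigenvalues of $G$ while keeping its eigenvectors. By (ii), an example with small $B_K$ therefore only needs a spectrum that is entrywise at least $\lambda$. An example with large $J_K$ only needs a spectrum that is entrywise at most $\lambda$.

### Rounding principal components to a grid

We use grids of geometrically growing mesh, as in (Har-Peled & Mazumdar, 2004). Here the mesh at a point is set by its entries in the normalized components $\mathbf v_j$.

**Proposition 3.3.** Every data set satisfies $J_K\le C\Psi$.

**Proof.** Since $\lceil K/2\rceil\le n/2$, by Lemma 3.2(iii) it suffices to prove $J_{\lceil K/2\rceil}\le CD_\lambda(R)$. The definition of $D_\lambda$ gives $D_\lambda(R-x)\le e^{2x}D_\lambda(R)$ for $0\le x\le R$.

Put $\eta=\ln(en/K)$. If $K/\eta\le12$, then $T\le144D_\lambda(R)$ and one cluster suffices. Otherwise let $R'=R-\ln12$, let $\theta$ be the level in Eq.(5) for $R'$, and let $r$ be the number of eigenvalues above $64\theta$. If $r=0$, then $T\le64D_\lambda(R')$, and one cluster again suffices.

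For $r\ge1$ put $s_i^2=r^{-1}\sum_{j\le r}\mathbf v_j(i)^2$, so that $\sum_is_i^2=1$. Fewer than $K/4$ points have $s_i^2>4/K$, and we make these singletons. For each other point, let $\delta_i$ be the least number of the form $2^a/\sqrt n$, $a=0,1,\dots$, that is at least $s_i$. The $\delta_i$ take at most $3\eta$ values, and
$$\sum_i\delta_i^2\le\sum_i(1/n+4s_i^2)\le5 .$$

Round the first $r$ coordinates of $\mathbf y_i$ toward zero to multiples of $8\sqrt\theta\,\delta_i$, and set the other coordinates to zero. The total squared error is at most
$$320\,r\theta+\sum_{j>r}\lambda_j\le320D_\lambda(R')\le CD_\lambda(R).$$

It remains to count the rounded points. For a fixed value of $\delta_i$, a rounded point is specified by a vector $\mathbf k\in\mathbb Z^r$ with $\sum_j64\theta k_j^2/\lambda_j\le r$. The number of such vectors is at most
$$e^r\prod_{j\le r}\sum_{k\in\mathbb Z}e^{-64\theta k^2/\lambda_j}
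\le\prod_{j\le r}e\Big(1+\sqrt{\frac{\pi\lambda_j}{64\theta}}\Big)
\le\prod_{j\le r}\sqrt{\frac{\lambda_j}\theta}\le e^{R'}=\frac K{12\eta}.$$
Here we used $\lambda_j>64\theta$ and $e(1+\sqrt\pi)<8$. Including the singletons, at most $K/4+K/4$ centers are used. □

### Splitting layers by random hyperplanes

When $K$ is below $\ln n$, there are too few centroids to cover all scales. We select the most valuable scales and split them by random hyperplanes, the rounding device of (Goemans & Williamson, 1995).

Call a set $A$ a *layer of rank $r$ and mass $\mu$* if $\|P_r\mathbf y_i\|^2/r\ge\mu/|A|$ for all $i\in A$.

**Lemma 3.4.** For any integer $1\le p\le r$, a layer of rank $r$ and mass $\mu$ can be split into at most $2^p$ sets of total gain at least $2p\mu/\pi$.

**Proof.** Choose uniformly random orthonormal vectors $\xi_1,\dots,\xi_p$ in the range of $P_r$. Split $A$ according to the signs of the $p$ products $\langle\mathbf y_i,\xi_a\rangle$. By the Bessel and Cauchy–Schwarz inequalities, the cells $S$ satisfy
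$$\sum_Sg(S)\ge\sum_{a=1}^p\sum_S\frac1{|S|}\Big(\sum_{i\in S}|\langle\mathbf y_i,\xi_a\rangle|\Big)^2\ge\sum_{a=1}^p\frac1{|A|}\Big(\sum_{i\in A}|\langle\mathbf y_i,\xi_a\rangle|\Big)^2 .$$
A standard Gaussian vector in $\mathbb R^r$ is a uniform direction times an independent length of mean at most $\sqrt r$. Hence $\mathbb E|\langle\mathbf y_i,\xi_a\rangle|\ge\sqrt{2/(\pi r)}\,\|P_r\mathbf y_i\|$. Taking expectations and applying Jensen's inequality proves the claim. □

The next lemma finds one family of layers that accounts for many ranks at once.

**Lemma 3.5.** Let $\mathcal R\subseteq\{1,\dots,n-1\}$ be nonempty. There are at least $\ell$ disjoint layers with ranks in $\mathcal R$ whose masses $\mu_1^*\ge\mu_2^*\ge\cdots$ satisfy
$$\frac1t\sum_{s\le t}\mu_s^*\ge\frac1{12}\max_{r\in\mathcal R}\frac{\lambda_r}{t+\ln(n/r)}\qquad(1\le t\le\ell).$$

**Proof.** Let $f_r(1)\ge\dots\ge f_r(n)$ be the numbers $\|P_r\mathbf y_i\|^2/r$ in decreasing order. For $h=0,\dots,H=\lfloor\log_2n\rfloor$ put $\sigma_h=\max_{r\in\mathcal R}f_r(2^h)$, and let $r_h$ attain this maximum. Note that $H+1\ge\ell$.

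Let $A_0$ consist of the top point for rank $r_0$. For $h\ge1$, let $A_h$ consist of $2^{h-1}$ of the top $2^h$ points for rank $r_h$, avoiding the $2^{h-1}$ points already used. Then $A_h$ is a layer of rank $r_h$ and mass $\mu_h=|A_h|\sigma_h\ge2^{h-1}\sigma_h$.

Fix $r\in\mathcal R$. The numbers $s_i^2=r^{-1}\sum_{j\le r}\mathbf v_j(i)^2$ sum to one and are at most $1/r$. Also $\|P_r\mathbf y_i\|^2/r\ge\lambda_rs_i^2$. So after any set of at most $r/2$ points is deleted, the remaining values of $f_r$ sum to at least $\lambda_r/2$. With $h_0=\lfloor\log_2\lceil r/2\rceil\rfloor$, this gives
$$\frac{\lambda_r}2\le\sum_{i\ge2^{h_0}}f_r(i)\le\sum_{h=h_0}^H2^h\sigma_h\le2\sum_{h=h_0}^H\mu_h .$$
The last sum has $N\le3+\log_2(n/r)$ terms. The $t$ largest masses therefore have average at least $\lambda_r/(4\max(t,N))$, and $\max(t,N)\le3(t+\ln(n/r))$. □

**Proposition 3.6.** Every data set satisfies $B_K\ge c\Phi$.

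**Proof.** We treat the three terms separately. Lemma 3.2(iii) gives $B_K\ge\Phi_1/2$.

For $\Phi_2$, put $p_s=\lceil\ln(e\kappa/s)\rceil$ for $s\le\kappa$. Apply Lemma 3.5 to $\mathcal R=\{r:p_1\le r<n\}$, if this set is nonempty. Split the $s$-th heaviest layer by Lemma 3.4 with $p=p_s$. This produces at most $2\sum_{s\le\kappa}(e\kappa/s)^{\ln2}\le C\kappa$ sets. Since $p_s\ge\sum_{t=s}^\kappa1/t$, Lemma 3.2(i) gives
$$CB_K\ge\sum_{s\le\kappa}p_s\mu_s^*\ge\sum_{t\le\kappa}\frac1t\sum_{s\le t}\mu_s^*\ge\frac1{12}\sum_{t\le\kappa}\max_{r\ge p_1}\frac{\lambda_r}{t+\ln(n/r)} .$$

The ranks $r<p_1$ satisfy $r\le1+\ln\ell$, and hence $t+\ln(n/r)\ge c\ell$. They contribute at most $C\kappa\lambda_1/\ell$ to $\Phi_2$. Apply Lemma 3.5 with $\mathcal R=\{1\}$, and split the $\kappa$ heaviest layers with $p=1$. This gives $B_K\ge c\kappa\lambda_1/\ell$. Thus $B_K\ge c\Phi_2$.

For $\Phi_3$ we may assume $q\ge1$. Then $\kappa=\ell$ and $R\ge q$. For $1\le p\le q$, Proposition 3.3 shows that the projected data $P_pY$ have objective at most $Ce^{-2q/p}\sum_{j\le p}\lambda_j$. Choose $C_0\ge1$ with $Ce^{-2C_0}\le1/2$, and take $p=\lfloor q/C_0\rfloor$. If $p\ge1$, Lemma 3.2(ii) gives $B_K\ge\frac12\sum_{j\le p}\lambda_j\ge c\Phi_3$. If $p=0$, then $\Phi_3\le C_0\lambda_1\le2C_0\Phi_2$ by Eq.(4). □

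### Data with little between-cluster variance

Random clouds in high dimension are hard to cluster, a fact also used in (Cohen et al., 2015). We superpose random clouds of geometrically decreasing sizes.

We need concentration on the sphere in the following form (Ledoux, 2001, Chapter 2). If $\mathbf u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and $f$ is 1-Lipschitz, then
$$\Pr\big(f(\mathbf u)>\mathbb Ef+x\big)\le e^{-(d-2)x^2/2}\qquad(x\ge0).$$

**Lemma 3.7.** Let $m\ge4$, $\mu_1\ge\dots\ge\mu_{m-1}\ge0$ and $\tau=\sum_j\mu_j$. There is a *block* of $m$ centered points with $\sum_i\mathbf y_i\mathbf y_i^T=\mathrm{diag}(\mu)$ and the following property. If $\theta$ is one of the $\mu_j$, or if $\theta\ge\mu_1$, then $g=g'+g''$ with $g',g''\ge0$, where

- $\sum_Sg'(S)\le\sum_j(\mu_j-\theta)_+$ for every family of disjoint sets;
- for every nonempty $S$, with $p=|S|/m$,
$$\sqrt{g''(S)}\le\sqrt{\frac\tau{m-1}}+\sqrt{\frac{2\theta\,\big(mp\ln(e/p)+2\ln m\big)}{m-3}} . \tag{9}$$

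In particular, $g''(S)\le C\tau/m+C\theta\,p\ln(e/p)$.

**Proof.** Let the columns $V_j$ of $V$ be a uniformly random orthonormal basis of $\mathbf e^\perp\subset\mathbb R^m$. Set $\mathbf y_i(j)=\sqrt{\mu_j}\,V_j(i)$. Then $g(S)=\sum_j\mu_j\langle V_j,\mathbf 1_S\rangle^2/|S|$. Define $g'$ and $g''$ by replacing $\mu_j$ with $(\mu_j-\theta)_+$ and $\min(\mu_j,\theta)$ respectively. The bound on $g'$ is Bessel's inequality.

The vector $V^T\mathbf 1_S/\sqrt{|S|}$ is uniform on a sphere of radius at most one in $\mathbb R^{m-1}$. The function $\mathbf u\mapsto(\sum_j\min(\mu_j,\theta)u_j^2)^{1/2}$ is $\sqrt\theta$-Lipschitz, and its mean on the unit sphere is at most $\sqrt{\tau/(m-1)}$. So Eq.(9) fails for given $S$ and $\theta$ with probability at most $m^{-2}(e/p)^{-|S|}$.

There are $m$ sizes, at most $(e/p)^{|S|}$ sets of each size, and at most $m-1$ values $\mu_j$. The union bound is below one. The case $\theta>\mu_1$ follows from $\theta=\mu_1$. The last claim uses $mp\ln(e/p)\ge\ln m$. □

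If the data consist of a single block with $m=n$, then any $K$-partition has $\sum_Sp\ln(e/p)\le\ln(eK)$. Hence
$$B_K\le C\Big[\sum_j(\mu_j-\theta)_++\theta\ln(eK)+K\tau/n\Big]. \tag{10}$$

For $n\ge16$, let $L=\lfloor\frac12\log_2n\rfloor$ and $m_t=\lfloor n2^{-t}\rfloor$ for $1\le t\le L$. Then $m_{t+1}\le m_t/2$ and $m_t\ge\lfloor\sqrt n\rfloor$. A *stack* consists of blocks of sizes $m_t$ and spectra $\mu^{(t)}$, all on the same coordinate axes, with the remaining points at the origin. It is centered, and its spectrum is $\sum_t\mu^{(t)}$.

A cluster may meet every block. The next lemma shows that the blocks nevertheless behave as if they had to share $O(K)$ clusters. Write $S_t$ for the part of $S$ in block $t$, and put $p_t(S)=|S_t|/m_t$.

**Lemma 3.8.** Fix $0<\varepsilon\le1/2$ and a $K$-partition of a stack. There are weights $\omega_t(S)\in(0,1]$ and numbers $k_t\ge0$ with $\sum_tk_t\le C_\varepsilon K$ such that
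$$g(S)\le(1+4\varepsilon)\sum_t\omega_t(S)\,g(S_t)\quad\text{for every cluster }S, \tag{11}$$
$$E_t:=\sum_S\omega_t(S)\,p_t(S)\ln\frac e{p_t(S)}\le\min(1,k_t)+\frac{\ln(1+k_t)}{1-\varepsilon}. \tag{12}$$
Here $C_\varepsilon$ depends only on $\varepsilon$, and terms with $p_t(S)=0$ are omitted.

**Proof.** Put $\omega_t(S)=\min\{1,\sqrt{m_t/(\varepsilon|S|)}\}$ and $k_t=\sum_S\omega_t(S)p_t(S)^\varepsilon$. Then
$$\sum_t\frac{|S_t|}{\omega_t(S)|S|}\le1+\sum_{t:\,m_t<\varepsilon|S|}\sqrt{\frac{\varepsilon m_t}{|S|}}\le1+4\varepsilon .$$
The triangle inequality gives $\sqrt{|S|g(S)}\le\sum_t\sqrt{|S_t|g(S_t)}$. Eq.(11) now follows by Cauchy–Schwarz.

The product $\omega_tp_t^\varepsilon$ is at most $(|S|/m_t)^\varepsilon$ when $m_t\ge|S|$, and at most $\sqrt{m_t/(\varepsilon|S|)}$ when $m_t<|S|$. Both bounds sum geometrically in $t$, so $\sum_tk_t\le C_\varepsilon K$.

Finally, $\sum_S\omega_tp_t\le\min(1,k_t)$, and $(1-\varepsilon)\ln(1/p)\le\ln(1+p^{\varepsilon-1})$. Apply Jensen's inequality to $\ln(1+x)$ with weights $\omega_tp_t$, placing the missing weight at $x=0$. This gives $\sum_S\omega_tp_t\ln(1+p_t^{\varepsilon-1})\le\ln(1+k_t)$, and Eq.(12) follows. □

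Take $\varepsilon=1/2$, so that $E_t\le4\ln(1+k_t)$. Let $\tau_t=\sum_j\mu_j^{(t)}$, and let $\theta_t$ be any levels allowed in Lemma 3.7. The two lemmas show that a stack satisfies
$$B_K\le C\sum_{t\le L}\Big[\sum_j(\mu_j^{(t)}-\theta_t)_++\theta_t\ln(1+k_t)+\frac{K\tau_t}{m_t}\Big]\quad\text{with }\sum_tk_t\le CK. \tag{13}$$

**Proposition 3.9.** For every $\lambda$, some data set with spectrum $\lambda$ has $B_K\le C\Phi$.

**Proof.** Since $B_K\le T\le n\Phi_1$, we may assume that $n$ exceeds an absolute constant. Then $K>\ell^2$ implies $q\ge c\ln K$. If $K\ge n^{1/8}$, use one block with $\mu=\lambda$ and $\theta=\lambda_q$. Eq.(10) gives $B_K\le C(\Phi_1+\Phi_3)$.

Now let $K<n^{1/8}$ and $r_0=\lceil n/(16K^2)\rceil$, so that $q+1\le n^{1/4}<r_0$. We construct three data sets, each with $B_K\le C\Phi$, whose spectra dominate $\lambda$ on three ranges covering all indices. The sum of their Gram matrices has spectrum at least $\lambda$, and Lemma 3.2(ii) then finishes the proof.

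*(a) Indices $j\ge r_0$.* Use one block with $\mu_j=\min(\lambda_j,\lambda_{r_0})$ and $\theta=\lambda_{r_0}$. By Eq.(10), it suffices to show $\lambda_{r_0}\ln K\le C\Phi$. If $K>\ell^2$, this follows from $\Phi_3\ge q\lambda_{r_0}$. Otherwise $\kappa\ge\sqrt K$. Since $\ln(n/r_0)\le6\ln K$, we then have
$$\Phi_2\ge\lambda_{r_0}\sum_{t\le\kappa}\frac1{t+6\ln K}\ge c\lambda_{r_0}\ln K .$$

*(b) Indices $j\le n^{1/4}$.* Use a stack with $\mu_j^{(t)}=\lambda_j/L$ on these indices and zero elsewhere. Take $\theta_t=\lambda_{q+1}/L$. By Eq.(13) and concavity of the logarithm,
$$B_K\le C\big[\Phi_3+\lambda_{q+1}\ln(1+CK/L)+\lambda_1n^{-1/8}\big].$$
The middle term is at most $Cq\lambda_{q+1}\le C\Phi_3$ if $q\ge1$, and at most $C\kappa\lambda_1/\ell$ if $q=0$. The last term is at most $C\lambda_1/\ell$. Eq.(4) gives $B_K\le C\Phi$.

*(c) Indices $n^{1/4}<j<r_0$.* For $x\ge0$ define
$$a(x)=\max_{n^{1/4}<r<n}\frac{\lambda_r\,x}{x+\ln(n/r)},\qquad \hat a(x)=\inf_{s>0}a(s)\Big(1+\frac xs\Big).$$
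The function $a$ is nondecreasing and $a(x)/x$ is nonincreasing, so $a\le\hat a\le2a$. The function $\hat a$ is concave and nondecreasing, with $\hat a(0)=0$. Hence the numbers $\alpha_t=4(\hat a(t)-\hat a(t-1))$ are nonnegative and nonincreasing.

Use a stack with $\mu_j^{(t)}=\alpha_t$ for $j\le n4^{-t}/K$ and zero elsewhere. An index $j<r_0$ is covered by the blocks $t\le t_j=\lfloor\log_4(n/(jK))\rfloor$, and $t_j\le L$. Since $n/(jK)\ge4\sqrt{n/j}$, we have $t_j\ge\frac13\ln(n/j)$. In the present range, the $j$-th eigenvalue of the stack is therefore $4\hat a(t_j)\ge4a(t_j)\ge\lambda_j$.

Apply Eq.(13) with $\theta_t=\alpha_t$. The first terms vanish. The last terms satisfy $K\tau_t/m_t\le2^{1-t}\alpha_t$, so they sum to at most $8\hat a(1)$. For the middle terms, we use $t\alpha_t\le4\hat a(t)$ and $\ln x\le x$ to obtain
$$\alpha_t\ln(1+k_t)\le
\begin{cases}\alpha_t\ln(K/t)+4\hat a(K)(1+k_t)/K,&t\le K,\\[2pt] 4\hat a(K)\,k_t/K,&t>K.\end{cases}$$
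Now $\ln(K/t)\le\sum_{s=t}^K1/s$ and $\hat a(K)\le\sum_{s\le K}\hat a(s)/s$. Summing over $t$ gives
$$B_K\le C\sum_{s\le K}\frac{a(s)}s .$$
The terms with $s\le\kappa$ sum to at most $\Phi_2$. Further terms occur only if $K>\ell$. Since $a(s)\le\lambda_{q+1}$, they sum to at most
$$\lambda_{q+1}\ln(K/\ell)\le(q+1)\lambda_{q+1}\le\Phi_3+2\Phi_2 .\qquad\square$$

### Data with a large objective

We place a random packing at each of about $\ln(en/K)$ scales, with higher multiplicities closer to the origin. Multiscale examples of this kind appear in (Bhattacharya et al., 2017). Here the packings must also respect a prescribed spectrum.

**Proposition 3.10.** For every $\lambda$, some data set with spectrum $\lambda$ has $J_K\ge c\Psi$.

**Proof.** Let $\lambda'=(\lambda_1,\dots,\lambda_K)$, $T'=\sum_{j\le K}\lambda_j$ and $D'=D_{\lambda'}(R)$. Then $D_\lambda(R)\le D'+\sum_{j>K}\lambda_j$. By Eq.(1), the last sum is at most $J_K$ for all data with spectrum $\lambda$. So it suffices to find data with spectrum at most $\lambda$ and $J_K\ge c(1-K/n)D'$.

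Let $X\sim N(0,\mathrm{diag}\,\lambda')$, and let $\theta\le D'$ be the level in Eq.(5) for $\lambda'$ and $R$. For every $\mathbf z$ and $s>0$, a Gaussian integral gives
$$\mathbb Ee^{-s\|X-\mathbf z\|^2}\le\prod_{j\le K}(1+2s\lambda_j)^{-1/2}.$$
For $A\ge e$ and $x\ge0$ we have $\ln(1+Ax)\ge\ln_+x+\min(1,x)\ln A$. Markov's inequality with $s=A/(2\theta)$ therefore gives
$$\Pr\big(\|X-\mathbf z\|^2\le D'/A\big)\le e^{-R}(e/A)^{D'/(2\theta)}\le e^{-R}\sqrt{e/A}. \tag{14}$$
The same argument at rate zero gives $\Pr(\|X\|^2\le T'/A)\le\sqrt{e/A}$.

Let $A$ be a large integer, and put
$$b=16A^2,\quad K'=\min(2K,n),\quad H=\min\{K,\,1+\lfloor\log_b(n/K')\rfloor\},\quad N=\lceil4K/H\rceil .$$
Then $M=HN$ lies in $[4K,5K]$, and $N\le Ce^R\ln b$.

Draw independent copies $X_{t,a}$ of $X$ for $0\le t<H$ and $1\le a\le N$. Call $X_{t,a}$ *good* if
$$T'/A\le\|X_{t,a}\|^2\le AT'\quad\text{and}\quad\|X_{t,a}-X_{t,a'}\|^2>D'/A\ \text{ for all }a'\ne a .$$
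By Eq.(14), a vector fails to be good with probability at most $1/A+(1+C\ln b)\sqrt{e/A}$. Fix the absolute constant $A$ so that this is at most $1/8$. Then at least $M/2\ge K'$ vectors are good with probability at least $3/4$.

A standard Gaussian $M\times K$ matrix has expected operator norm at most $\sqrt M+\sqrt K$ (Davidson & Szarek, 2001). Hence $\sum X_{t,a}X_{t,a}^T\preceq9M\,\mathrm{diag}\,\lambda'$ with probability at least $1/2$. Fix an outcome in which both events hold.

Keep $K'$ good vectors. For each of them, put $b^t$ data points at $b^{-t/2}X_{t,a}/(3\sqrt M)$. This uses at most $K'b^{H-1}\le n$ points, and we put the rest at the origin. The uncentered scatter matrix is at most $\mathrm{diag}\,\lambda'$, and centering only decreases it. So the spectrum is at most $\lambda$.

Around each of the $K'$ locations, draw a ball of radius $\rho_t=b^{-t/2}\sqrt{D'/A}/(12\sqrt M)$. Locations with the same $t$ are more than $4\rho_t$ apart. The norms of locations with $t<t'$ differ by at least $3\rho_t$, because $b=16A^2$ and $T'\ge D'$. The balls are therefore disjoint.

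Any $K$ centroids miss at least $K'-K\ge K(1-K/n)$ of the balls. Each missed ball costs at least $b^t\rho_t^2=D'/(144AM)\ge cD'/K$. □

This completes the proof of Theorem 3.1.

## 4. Accuracy of the PCA relaxation

The relaxed indicators explain variance $\Sigma=\sum_{j<K}\lambda_j$, while the best partition explains $B_K$. Let $\Gamma(n,K)$ be the supremum of $\Sigma/B_K$ over all sets of $n$ points. Theorem 2.1 says that $\Gamma(n,2)=\gamma_n$. In general, Theorem 3.1 gives the order of $\Gamma$, and the constructions above are precise enough to give leading constants.

**Theorem 4.1.** For all $n$ and $K$,
$$\Gamma(n,K)\asymp\min\Big\{\frac nK,\ \frac K{\ln(1+K/\ln n)}\Big\}.$$
Moreover, as $n\to\infty$,
$$\Gamma(n,K)=(1+o(1))\cdot
\begin{cases}
\frac12\ln n,&K=o(\ln n),\\[4pt]
\dfrac K{2\ln(K/\ln n)},&K/\ln n\to\infty\text{ and }K=o(\sqrt{n\ln n}),\\[8pt]
n/K,&K/\sqrt{n\ln n}\to\infty .
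\end{cases}$$

**Proof.** *The order.* We have $\Phi_1\ge K\Sigma/n$, $\Phi_2\ge\kappa\Sigma/(2\ell K)$ and $\Phi_3\ge q\Sigma/K$. Also $\kappa/\ell+q\asymp\ln(1+K/\ln n)$. Proposition 3.6 gives the upper bound on $\Gamma$.

For the lower bound, take $K-1$ eigenvalues equal to one and the rest zero. Then $\Phi_1\le K^2/n$ and $\Phi_3=q$. If $K\le\sqrt n$, then $\Phi_2\le C\kappa/\ell$. Otherwise $\Phi_2\le1+\ln\ell\le C\ln(1+K/\ln n)$. Now apply Proposition 3.9.

*First regime, upper bound.* We refine the level-set argument of (Lev, 2015, Lemma 2). Let $x_i\in[h,he^W]$ with $h>0$, and let $\beta=\max_S(\sum_{i\in S}x_i)^2/|S|$. For $u>0$,
$$\sum_i(x_i-u)_+\le\max_{s\ge0}\big(\sqrt{\beta s}-us\big)=\frac\beta{4u}.$$
Write $x_i^2=2\int_0^{he^W}(x_i-u)_+\,du$. The part of this expression with $u\le h/2$ is at most $2h(x_i-h/2)$. Hence
$$\sum_ix_i^2\le\beta+\frac\beta2(W+\ln2)\le\beta\Big(2+\frac W2\Big). \tag{15}$$

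Fix $W>0$ and put $H=1+\lceil(\ln n)/(2W)\rceil$. Group the entries of $\mathbf v_1$ by their sign and by the interval $(e^{-(a+1)W},e^{-aW}]$, $0\le a<H$, containing their absolute value. The omitted entries have squares summing to at most $e^{-2W}$. Apply Eq.(15) in each of the $2H$ groups, and keep the best $K-1$ of the resulting sets. This is possible because $K-1\le2H$ for large $n$. We get
$$B_K\ge\frac{(K-1)\lambda_1(1-e^{-2W})}{2H(2+W/2)} .$$
Since $\Sigma\le(K-1)\lambda_1$, the bound follows by letting $n\to\infty$ and then $W\to\infty$.

*First regime, lower bound.* Let $m=\lfloor n/(K-1)\rfloor$. Place $K-1$ copies of the $m$-point extremal data of §2 on orthogonal axes, and put the remaining points at the origin. Then $\Sigma=(K-1)\gamma_m$.

Suppose a cluster has $s_a$ points in copy $a$, and let $s=\sum_as_a$. If $s>0$, Eq.(2) bounds its gain by
$$\frac1s\sum_as_a\Big(1-\frac{s_a}m\Big)\le1-\frac s{m(K-1)} .$$
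The right side also bounds the gain when $s=0$. Summing over the $K$ clusters gives $B_K\le K-1$. Thus $\Gamma\ge\gamma_m=(\frac12+o(1))\ln n$.

*Second regime, upper bound.* Let $r=K-1$ and $\sigma_i=\|P_r\mathbf y_i\|^2/r$, so that $\sum_i\sigma_i=\Sigma/r$. Fix $\varepsilon\in(0,1)$ and discard the points with $\sigma_i<\varepsilon\Sigma/(rn)$. Divide the rest into $H=1+\lfloor\log_{1+\varepsilon}(n/\varepsilon)\rfloor$ groups, within each of which $\sigma_i$ varies by a factor of at most $1+\varepsilon$.

Choose $k=\lfloor r/H\rfloor$ uniformly random orthonormal vectors $\xi_a$ in the range of $P_r$. As in (Frieze & Jerrum, 1997), split each nonempty group $A$ according to the index that maximizes $\langle\mathbf y_i,\xi_a\rangle$. By Cauchy–Schwarz, its parts have total gain at least
$$\frac1{|A|}\Big(\sum_{i\in A}\max_a\langle\mathbf y_i,\xi_a\rangle\Big)^2 .$$

Let $M_k\sim\sqrt{2\ln k}$ be the expected maximum of $k$ independent standard Gaussians. The comparison used in Lemma 3.4 gives $\mathbb E\max_a\langle\mathbf y_i,\xi_a\rangle\ge M_k\sqrt{\sigma_i}$. At most $K-1$ sets are used, so Jensen's inequality and Lemma 3.2(i) give
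$$B_K\ge\frac{1-\varepsilon}{1+\varepsilon}\,M_k^2\,\frac\Sigma r .$$
Here $\ln k\sim\ln(K/\ln n)$. Let $n\to\infty$ and then $\varepsilon\to0$.

*Third regime, upper bound.* Lemma 3.2(iii) gives $\Gamma\le(n-1)/(K-1)$.

*Second and third regimes, lower bounds.* Take $K-1$ eigenvalues equal to one and the rest zero. For a single block with $\theta=1$ we have $g=g''$. Eq.(9) and Minkowski's inequality give
$$\sqrt{B_K}\le\sqrt{\frac{K^2}{n-1}}+\sqrt{\frac{2\big(n\ln(eK)+2K\ln n\big)}{n-3}} .$$
In the third regime, this yields $B_K\le(1+o(1))K^2/n$. In the second regime with $K\ge n^{1/8}$, it yields $B_K\le(2+o(1))\ln K$, and $\ln K\sim\ln(K/\ln n)$.

If $K<n^{1/8}$, use a stack in which each block has $K-1$ eigenvalues equal to $\theta=1/L$. Both $K^2/m_t$ and $K\ln m_t/m_t$ tend to zero uniformly in $t$. Eqs.(9) and (11), with Minkowski's inequality, give
$$\sqrt{\frac{B_K}{1+4\varepsilon}}\le o(1)+\Big(\frac{2+o(1)}L\sum_tE_t\Big)^{1/2}.$$
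By Eq.(12) and concavity,
$$\frac1L\sum_tE_t\le1+\frac{\ln(1+C_\varepsilon K/L)}{1-\varepsilon}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $B_K\le(2+o(1))\ln(K/\ln n)$. □

## Discussion

The lower bound of Ding and He describes the most favorable arrangement of points with a given spectrum, and Theorem 3.1 describes the least favorable one. Between them they contain, up to absolute constants, everything that the eigenvalues imply about the optimal objective and the between-cluster variance. Any substantially stronger bound must use more information about the data.

The two ends can be far apart. By Theorem 4.1, the relaxation can overstate the explainable variance by a factor of order $\sqrt{n/\ln n}$, and never by more. This worst case occurs when $K$ has order $\sqrt{n\ln n}$.

We have not optimized the constants in Theorem 3.1. In the two transition ranges $K\asymp\ln n$ and $K\asymp\sqrt{n\ln n}$, we determine the order of $\Gamma$ but not its leading constant.
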